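\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,booktabs,geometry,enumitem,hyperref}

\newcommand{\cN}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\tstar}{\theta^{\star}}
\newcommand{\that}{\hat{\theta}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bone}{\mathbf{1}}
\newcommand{\hmin}{\underline{h}}
\newcommand{\hmax}{h_{\star}}
\newcommand{\bal}{\operatorname{bal}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{hypothesis}{Hypothesis}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{\textbf{Exact Rates of Non-Bayesian Social Learning with Heterogeneous Aggregation Rules}}
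\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the members of a network pool opinions in different ways, how fast does each of them learn? Oukaci, Rodr\'iguez Farr\'es and Cerquides recently gave one-sided bounds and left their tightness open. We determine the almost sure learning rate of every agent, on every strongly connected network, for every assignment of Constant Elasticity of Substitution (CES) rules between the harmonic and the DeGroot rule. Signals may be correlated across agents. When attention to neighbors decreases to zero and the curvatures are generic, the rates are exactly the values of a finite zero-sum game played on the network. Agents with negative curvature maximize, agents with positive curvature minimize, log-linear agents move at random, and a cycle is won according to the sign of the sum of the reciprocal curvatures along it. The formula extends to time-varying rules outside the CES family whose curvatures stay in a range on which the game does not change. For non-generic curvatures, and for attention that persists, the rates are determined uniquely by a finite system of inequalities involving the growth rates of isolated groups. Agents of one network can thus learn at different rates, and these rates can jump under an arbitrarily small change of one rule. Computing them is equivalent to solving mean-payoff games in the generic case without log-linear agents, and the three classical rules suffice to realize the values of any stopping simple stochastic game.
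\end{abstract}

\noindent\textbf{Keywords:} Non-Bayesian social learning, convergence rate, heterogeneous aggregation, mean-payoff games.

\section{Introduction}

The members of a committee, a firm or a sensor network often share one question and hold different pieces of the evidence. They also differ in how they treat what they hear. Some drop a hypothesis as soon as one colleague has discarded it, some keep it alive as long as one colleague still entertains it, and some weigh all views in fixed proportions. Even if such a group eventually finds the truth, its members need not find it at the same speed. It is then natural to ask whose information sets the pace for whom.

Non-Bayesian social learning gives this question a precise form. In each period an agent pools the current beliefs of her neighbors and applies Bayes' rule to a new private signal \cite{jadbabaie,molavi}. Her learning rate is the exponent at which her belief in a false state decays. If everybody pools log-linearly, the rate is a centrality-weighted average of relative entropies \cite{lalitha,molavi}. If everybody pools linearly with fixed weights, it is a Lyapunov exponent \cite{kayaalp}. In both cases it is the same for all agents.

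Oukaci, Rodr\'iguez Farr\'es and Cerquides \cite{source} let each agent use her own rule, and prove that learning survives when all logarithmic curvatures lie in $[-1,1]$. They bound an agent's rate from below along paths of negative curvature, and from above along paths of positive curvature. These bounds do not pass through a log-linear agent or through a change of sign, so they leave open what happens where different attitudes meet. For general mixtures of rules, even the existence of the rates was not established.

This article determines the rates for the heterogeneous CES family, under any non-increasing schedule of attention that decays more slowly than $1/t$. The contributions are the following.

\begin{itemize}
\item Under vanishing attention, every agent has an almost sure deterministic rate. For generic curvatures it is the value of an explicit finite game, whose payoffs involve the signals only through their relative entropies (Theorem~\ref{thm:game}). The formula extends to non-CES, time-varying and history-dependent rules with curvature in suitable intervals (Corollary~\ref{cor:general}).

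\item We characterize the rates in the remaining CES cases, namely persistent attention (Theorem~\ref{thm:persistent}) and non-generic curvatures (Theorem~\ref{thm:ties}).

\item We show that the game cannot be avoided: arbitrary mean-payoff games and stopping simple stochastic games are encoded in learning rates (Theorem~\ref{thm:complexity}).

\item We solve the committee example of \cite{source}. Its heterogeneous committee leads the log-linear one in the simulations reported there. In the long run, each of its members learns about six times more slowly.
\end{itemize}

Several lines of work are related to ours. Linear pooling goes back to DeGroot \cite{degroot}, and finite-time bounds for log-linear pooling appear in \cite{nedic}. The minimum rule of \cite{mitra}, which keeps an auxiliary private belief, achieves the rate of the best-informed agent. In the opposite direction, \cite{kayaalp} observes that one poorly informed and self-confident agent slows down a linear network. Our game has these two effects as its one-player cases. For rational agents who observe actions, the speed of learning is common to a strongly connected network \cite{huang}, in contrast with what happens here.

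Mathematically, log-beliefs are driven by monotone and additively homogeneous maps. The coordinates of an orbit of such a map need not have growth rates \cite{gaubert}. They do for deterministic piecewise affine maps, by Kohlberg's invariant half-line theorem \cite{kohlberg}, and for the deterministic operators of entropy games \cite{akian}. Stationary random compositions are treated in \cite{bousch} for uniformly topical maps and in \cite{merlet} for max-plus maps. In view of \cite{bousch}, we claim no novelty for the bare existence of rates when weights are fixed and nobody is log-linear. Our main case is random and non-stationary, and it involves three diverging scales. The proof builds an analogue of Kohlberg's half-line on these scales. It uses discounted approximate correctors, a standard device in stochastic homogenization \cite{lions}. The martingale argument of Lemma~\ref{lem:reduction} is adapted from \cite{molavi,source}.

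Section~\ref{sec:model} sets up the model. Section~\ref{sec:game} introduces the game and states the main theorem. Section~\ref{sec:groups} treats persistent attention and ties, and Section~\ref{sec:applications} gives applications. Sections~\ref{sec:discussion} and~\ref{sec:conclusion} discuss limitations and conclude. The main theorem is proved in Appendix~\ref{app:one} and the other results in Appendix~\ref{app:two}.

\section{Model}\label{sec:model}

We use the update of \cite{molavi,source} and keep the notation of the latter where possible.

\subsection{Mathematical Setup}

The agents $\cN=\{1,\dots,n\}$, with $n\ge2$, are the nodes of a directed graph $\cG=(\cN,\cE)$. An edge $(i,j)$ means that $i$ listens to the neighbor $j\ne i$. The finite set of states $\Theta$ contains the true state $\tstar$. Agent $i$ holds a belief $\mu_{it}\in\Delta\Theta$ and receives signals from a finite set, with likelihoods $\ell_i^\theta$. Write $\mu_t(\theta)=(\mu_{jt}(\theta))_{j\in\cN}$. Given her aggregation function $\psi_{i,t}$ and her new signal $\omega_{i,t+1}$, she computes
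\begin{equation}\label{eq:update}
\zeta_{it}(\theta)=\frac{\psi_{i,t}(\mu_t(\theta))}{S_{it}},
\qquad
\mu_{i,t+1}(\theta)=\frac{\zeta_{it}(\theta)\,\ell_i^\theta(\omega_{i,t+1})}{m_{it}(\omega_{i,t+1})},
\end{equation}
where $S_{it}=\sum_\theta\psi_{i,t}(\mu_t(\theta))$ and $m_{it}=\sum_\theta\zeta_{it}(\theta)\ell_i^\theta$. Probabilities and expectations refer to the true state, and $\norm{\cdot}$ is the maximum norm.

\subsection{Definitions and Assumptions}

\subsubsection{Network Weights and Aggregation Functions}

Fix numbers $q_{ij}$ that are positive on $\cE$ and zero elsewhere, with $q_i:=\sum_jq_{ij}<1$. Put $(Qx)_i=\sum_jq_{ij}(x_j-x_i)$. At attention level $\lambda\in(0,1]$, the weight matrix is $A(\lambda)=I+\lambda Q$. Its entries are $a_{ij}(\lambda)=\lambda q_{ij}$ for $j\neq i$ and $a_{ii}(\lambda)=1-\lambda q_i$.

\begin{hypothesis}\label{hyp:network}
The graph $\cG$ is strongly connected. The attention levels $\lambda_t\in(0,1]$ are non-increasing and satisfy $t\lambda_t\to\infty$.
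\end{hypothesis}

Attention \emph{vanishes} if $\lambda_\infty:=\lim_t\lambda_t$ is zero, and it \emph{persists} otherwise. The CES rule of curvature $r$ is
\[
M^{r}_{i,t}(x)=\Bigl(\sum_ja_{ij}(\lambda_t)\,x_j^{r}\Bigr)^{1/r}\quad(r\ne0),
\qquad
M^{0}_{i,t}(x)=\prod_jx_j^{a_{ij}(\lambda_t)}.
\]
The values $r=-1,0,1$ give the harmonic, log-linear and DeGroot rules.

\begin{hypothesis}\label{hyp:rules}
Each agent $i$ has a curvature $\rho_i\in[-1,1]$ and uses $\psi_{i,t}=M^{\rho_i}_{i,t}$.
\end{hypothesis}

We call $i$ \emph{skeptical} if $\rho_i<0$, \emph{credulous} if $\rho_i>0$, and \emph{curved} in either case. The set of log-linear agents is $\cN_0$. The set of edges that start at a curved agent is $\cE_{\pm}$.

\subsubsection{Private Information and Learning Rates}

\begin{hypothesis}\label{hyp:signals}
The likelihoods and the deterministic priors are strictly positive. The vectors $(\omega_{1,t},\dots,\omega_{n,t})$ are i.i.d.\ over time, with marginals $\ell_i^{\tstar}$. Their coordinates may be dependent.
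\end{hypothesis}

Fix a false state $\that$ for the rest of the article, and set
\[
u_{it}=-\log\mu_{it}(\that),\qquad
y_{it}=\log\frac{\ell_i^{\tstar}(\omega_{i,t})}{\ell_i^{\that}(\omega_{i,t})},\qquad
h_i=\E[y_{i1}].
\]
Thus $h_i\geq0$ is the relative entropy of agent $i$. Let $\hmin=\min_ih_i$ and $\hmax=\max_ih_i$.

\begin{definition}[Learning rate]
The rate of agent $i$ against $\that$ is $\gamma_i=\lim_{t\to\infty}u_{it}/t$.
\end{definition}

When these limits exist, the total doubt $1-\mu_{it}(\tstar)$ decays at the smallest of the rates against the false states. We show in Lemma~\ref{lem:reduction} that $u_t$ stays within $o(t)$ of the solution of
\begin{equation}\label{eq:recursion}
x_{t+1}=F^{\lambda_t}(x_t)+y_{t+1},\qquad x_0=0.
\end{equation}
Here $F^{\lambda_t}_i(x)=-\log M_{i,t}^{\rho_i}(e^{-x})$, that is,
\begin{equation}\label{eq:F}
F_i^\lambda(x)=
\begin{cases}
x_i-\dfrac1{\rho_i}\log\Bigl(1-\lambda q_i+\lambda\displaystyle\sum_jq_{ij}e^{-\rho_i(x_j-x_i)}\Bigr),& i\notin\cN_0,\\[2ex]
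x_i+\lambda(Qx)_i,& i\in\cN_0.
\end{cases}
\end{equation}

\section{Convergence Rates under Vanishing Attention}\label{sec:game}

In this section we define a game on $\cG$ and state that its values are the learning rates. The game only describes the outcome of \eqref{eq:update}; the agents themselves are not strategic.

\begin{definition}[Balance]
The \emph{balance} of a simple directed cycle $R$ of curved agents is $\bal(R)=\sum_{i\in R}1/\rho_i$. A cycle with zero balance is \emph{tied}. The society is \emph{generic} if it has no tied cycle.
\end{definition}

\begin{definition}[Deference game]\label{def:game}
A strategy $\sigma$ of the maximizer assigns to each skeptical agent someone to defer to, either herself or a neighbor. A strategy $\tau$ of the minimizer does the same for each credulous agent. A token moves from a curved agent to the agent she defers to. From a log-linear agent $i$ it moves to $j$ with probability $q_{ij}/q_i$. The token ends in a recurrent class $R$ of this Markov chain, which determines the payoff.
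\begin{enumerate}[label=(\alph*)]
\item If $R$ is a single curved agent $j$, the payoff is $h_j$.
\item If $R$ contains a log-linear agent and has stationary distribution $p$, the payoff is
\[
\frac{\sum_{j\in R\cap\cN_0}(p_j/q_j)\,h_j}{\sum_{j\in R\cap\cN_0}p_j/q_j}.
\]
\item Otherwise $R$ is a cycle of curved agents. The payoff is $\hmax$ if $\bal(R)>0$ and $\hmin$ if $\bal(R)<0$.
\end{enumerate}
The expected payoff from the starting point $i$ is denoted by $g_i^+(\sigma,\tau)$ when tied cycles pay $\hmax$, and by $g_i^-(\sigma,\tau)$ when they pay $\hmin$. In a generic society we write $g_i=g_i^+=g_i^-$.
\end{definition}

\begin{theorem}[Exact rates]\label{thm:game}
Assume Hypotheses~\ref{hyp:network}--\ref{hyp:signals} and $\lambda_\infty=0$. Then the rates $\gamma_i$ exist almost surely. They are deterministic and do not depend on the priors or on the sequence $(\lambda_t)$. There are strategies $\sigma^\star$ and $\tau^\star$ such that
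\begin{equation}\label{eq:saddle}
g_i^-(\sigma,\tau^\star)\le\gamma_i\le g_i^+(\sigma^\star,\tau)\qquad\text{for all }i,\sigma,\tau.
\end{equation}
In particular, in a generic society every agent $i$ satisfies
\begin{equation}\label{eq:value}
\lim_{t\to\infty}\frac1t\bigl|\log\mu_{it}(\that)\bigr|
=\max_\sigma\min_\tau g_i(\sigma,\tau)
=\min_\tau\max_\sigma g_i(\sigma,\tau)\qquad\text{almost surely}.
\end{equation}
\end{theorem}

\begin{proof}
See Appendix~\ref{app:one}.
\end{proof}

The generic rates therefore do not depend on the correlation between signals, or on the sizes of the weights of the curved agents. The magnitudes of the curvatures matter only through the signs of the balances. If nobody is log-linear, each agent learns at exactly the rate $h_j$ of some individual $j$, and the game identifies that rate.

\begin{remark}
The balance has a simple interpretation. By \eqref{eq:F}, a curved agent barely reacts to a neighbor until their log-beliefs differ by about $\log(1/\lambda_t)/|\rho_i|$. At that distance a skeptical agent is pulled forward by a neighbor who is ahead, and a credulous agent is held back by one who is behind. Thus $1/|\rho_i|$ measures tolerance for disagreement. On a cycle, the side with the larger total tolerance imposes its pace.
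\end{remark}

The proof also yields local equations, valid with or without ties.

\begin{corollary}\label{cor:local}
Under the assumptions of Theorem~\ref{thm:game}, one has $\hmin\le\gamma_i\le\hmax$ and
\[
\gamma_i=
\begin{cases}
\max\{h_i,\ \max_{j:(i,j)\in\cE}\gamma_j\},&\rho_i<0,\\[0.5ex]
\sum_j(q_{ij}/q_i)\,\gamma_j,&\rho_i=0,\\[0.5ex]
\min\{h_i,\ \min_{j:(i,j)\in\cE}\gamma_j\},&\rho_i>0.
\end{cases}
\]
\end{corollary}

These equations can have a continuum of solutions, and the game selects one of them. A society of skeptical agents learns at rate $\hmax$ and a society of credulous agents at rate $\hmin$. Hence Corollaries~1 and~2 of \cite{source} are tight in this regime. For a log-linear society, payoff (b) is the centrality-weighted average of \cite{lalitha,molavi}.

The game is unchanged by small perturbations of generic non-zero curvatures, which allows us to go beyond the CES form. For a smooth rule $\psi$, let $e_j=\partial\log\psi/\partial\log x_j$ and $H_{jk}=\partial e_j/\partial\log x_k$. Its \emph{logarithmic curvatures} \cite{molavi,source} are $\kappa_{jk}=-H_{jk}/(e_je_k)$, for distinct arguments $j,k$ on which it depends.

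\begin{corollary}[General rules]\label{cor:general}
Assume Hypotheses~\ref{hyp:network} and~\ref{hyp:signals} and $\lambda_\infty=0$. Let $-1\le\underline\rho_i\le\bar\rho_i\le1$, and let $\psi_{i,t}$ be any rules, possibly depending on the history up to time $t$, such that
\begin{equation}\label{eq:sandwich}
M^{\underline\rho_i}_{i,t}\le\psi_{i,t}\le M^{\bar\rho_i}_{i,t}.
\end{equation}
Writing $\gamma(\rho)$ for the rates of Theorem~\ref{thm:game}, almost surely
\[
\gamma_i(\bar\rho)\le\liminf_{t\to\infty}\frac{u_{it}}t\le\limsup_{t\to\infty}\frac{u_{it}}t\le\gamma_i(\underline\rho).
\]
If $\underline\rho$ and $\bar\rho$ are generic and give the same sign to every agent and to every balance, then \eqref{eq:value} holds.

Condition \eqref{eq:sandwich} is satisfied by every $C^2$ rule that is homogeneous of degree one, depends only on the beliefs of $i$ and her neighbors, has positive partial derivatives in these, has gradient $(a_{ij}(\lambda_t))_j$ at $\bone$, and has all its curvatures in $[\underline\rho_i,\bar\rho_i]$.
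\end{corollary}

\begin{proof}
See Appendix~\ref{app:general}.
\end{proof}

\section{Convergence Rates under Persistent Attention and with Ties}\label{sec:groups}

When attention persists or a cycle is tied, several agents can adjust to one another and move as a block. We describe such a block by the speed it would have in isolation.

A map $f:\R^B\to\R^B$ is \emph{topical} if it is monotone and $f(x+s\bone)=f(x)+s\bone$ for all real $s$. Such a map is non-expansive in the maximum norm. For $B\subseteq\cN$, consider the recursion $x_{t+1}=f(x_t)+y_{t+1}|_B$ with $x_0=0$. The process $\max_{i\in B}x_{it}$ is subadditive, so by Kingman's theorem $t^{-1}\max_{i\in B}x_{it}$ converges almost surely to a constant. We call this constant the \emph{growth rate} of $f$.

\begin{definition}[Stability]\label{def:stable}
Suppose we are given a set of edges $T\subseteq\cE_\pm$, a family of non-empty sets $B\subseteq\cN$ called groups, and a number $\chi(B)$ for each group. A vector $\gamma\in\R^n$ is \emph{stable} if every group $B$ satisfies:
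\begin{enumerate}[label=(S\arabic*)]
\item if no edge of $T$ leaves $B$ from a skeptical agent, then $\max_{i\in B}\gamma_i\le\chi(B)$;
\item if no edge of $T$ leaves $B$ from a credulous agent, then $\max_{i\in B}\gamma_i\ge\chi(B)$.
\end{enumerate}
\end{definition}

In words, a group can exceed its isolated speed only if an outsider pulls it forward. It can fall short of that speed only if an outsider holds it back.

Consider first $\lambda_\infty=\lambda>0$. The groups are the non-empty sets that contain all the neighbors of their log-linear members. For a group $B$, define $F^{\lambda,B}$ on $\R^B$ by restricting the sums over $j$ in \eqref{eq:F} to $j\in B$, leaving the term $1-\lambda q_i$ unchanged. Let $\chi(B)$ be its growth rate.

\begin{theorem}[Persistent attention]\label{thm:persistent}
Assume Hypotheses~\ref{hyp:network}--\ref{hyp:signals} and $\lambda_\infty=\lambda>0$. Then the rates exist almost surely. They form the unique vector $\gamma$ that satisfies
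\begin{equation}\label{eq:order}
\rho_i(\gamma_j-\gamma_i)\ge0\quad\text{for }(i,j)\in\cE_\pm,
\qquad
(Q\gamma)_i=0\quad\text{for }i\in\cN_0,
\end{equation}
and is stable for $T=\{(i,j)\in\cE_\pm:\gamma_i=\gamma_j\}$. As $\lambda\to0$, this vector converges to the rate vector of Theorem~\ref{thm:game}.
\end{theorem}

Without log-linear agents, the system can be solved explicitly. Write $j\preceq i$ when a skeptical agent $i$ listens to $j$, and $i\preceq j$ when a credulous agent $i$ listens to $j$. Extend $\preceq$ to a preorder.

\begin{corollary}\label{cor:isotonic}
Under the assumptions of Theorem~\ref{thm:persistent}, if $\cN_0=\emptyset$ then
\[
\gamma_i=\max_{U\ni i}\min_{L\ni i}\chi(U\cap L)=\min_{L\ni i}\max_{U\ni i}\chi(U\cap L),
\]
where $U$ ranges over the upper sets and $L$ over the lower sets of $\preceq$.
\end{corollary}

Both results are proved in Appendix~\ref{app:persistent}. The corollary has the form of the max--min formula of isotonic regression \cite{robertson}, with growth rates in place of averages. For a single curved agent, $\chi(\{i\})=h_i+|\log a_{ii}(\lambda)|/\rho_i$, which is the kind of term that appears in the path bounds of \cite{source}. Larger groups supply what those bounds miss.

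We now return to vanishing attention and allow ties. For $c\in\R^n$ and $(i,j)\in\cE_\pm$, put
\[
s_{ij}(c)=1+\rho_i(c_j-c_i),\qquad T(c)=\{(i,j)\in\cE_\pm:s_{ij}(c)=0\}.
\]

\begin{definition}[Aligned triple]\label{def:aligned}
A triple $(\gamma,b,c)$ of vectors in $\R^n$ is \emph{aligned} if:
\begin{enumerate}[label=(A\arabic*)]
\item for $(i,j)\in\cE_\pm$, the numbers $s_{ij}(c)$, $\rho_i(b_j-b_i)$ and $\rho_i(\gamma_j-\gamma_i)$ are non-negative, and all three vanish if $(i,j)\in T(c)$;
\item for $i\in\cN_0$, one has $(Q\gamma)_i=0$ and $(Qb)_i=\gamma_i-h_i$.
\end{enumerate}
\end{definition}

The three vectors are the coefficients of $t$, $1/\lambda_t$ and $\log(1/\lambda_t)$ in an approximate solution of \eqref{eq:recursion}. Along that solution, curved agents react only through the edges of $T(c)$. Accordingly, for $T\subseteq\cE_\pm$ we define the topical map
\begin{equation}\label{eq:G}
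G_i^T(x)=
\begin{cases}
x_i-\dfrac1{\rho_i}\log\Bigl(1+\displaystyle\sum_{j:(i,j)\in T}q_{ij}e^{-\rho_i(x_j-x_i)}\Bigr),&i\notin\cN_0,\\[2ex]
x_i,&i\in\cN_0.
\end{cases}
\end{equation}
The groups are now the non-empty sets $B$ of curved agents. Define $G^{T,B}$ on $\R^B$ by restricting the sum to $j\in B$, and let $\chi_T(B)$ be its growth rate.

\begin{theorem}[Ties]\label{thm:ties}
Under the assumptions of Theorem~\ref{thm:game}, the rate vector is the unique $\gamma$ for which there exist $b,c$ such that $(\gamma,b,c)$ is aligned and $\gamma$ is stable for $T(c)$ and $\chi_{T(c)}$.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:ties}.
\end{proof}

\section{Applications and Examples}\label{sec:applications}

Attention vanishes throughout this section.

\subsection{One skeptical and one credulous agent}

Let $n=2$ and $\rho_1<0<\rho_2$. If $h_1\ge h_2$, Corollary~\ref{cor:local} gives $\gamma=(h_1,h_2)$, so each agent learns as if she were alone. If $h_1<h_2$, the local equations allow any common rate in $[h_1,h_2]$. Theorem~\ref{thm:game} gives
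\[
\gamma_1=\gamma_2=
\begin{cases}
h_2,&|\rho_1|>\rho_2,\\
h_1,&|\rho_1|<\rho_2.
\end{cases}
\]
The agent whose rule is closer to log-linear sets the pace. If $|\rho_1|=\rho_2$ and $q_{12}=q_{21}$, then $F^\lambda_1(x)+F^\lambda_2(x)=x_1+x_2$, and the common rate is $(h_1+h_2)/2$. When $h_1=0$, an arbitrarily small change of one curvature can thus take both agents from exponential learning to rate zero.

\subsection{The committee example}

The committee of \cite[Section~5.2]{source} has six members on a complete graph, with $q_{ij}=1/6$ and $\lambda_t=\max\{t,1.01\}^{-0.3}$. There are two false states, $\theta_T$ and $\theta_C$. Put $h_E=0.4\log(7/3)\approx0.339$ and $h_M=0.1\log(11/9)\approx0.020$. Two engineers use the harmonic rule and have relative entropies $(h_E,0)$ against $(\theta_T,\theta_C)$. Two economists are log-linear and have $(0,h_E)$. Two managers use the DeGroot rule and have $(h_M,h_M)$. This society has ties, but \eqref{eq:saddle} is enough to find its rates.

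Consider $\theta_C$. If the managers defer to themselves, the token ends at a manager, at an engineer, or on the cycle of the two engineers. Each outcome pays at most $h_M$, so all rates are at most $h_M$. If the engineers defer to an economist, the token ends at a manager, on the cycle of the two managers, or in a class containing the economists. Each outcome pays at least $h_M$. Hence all six rates equal $h_M$.

Consider $\theta_T$. By Corollary~\ref{cor:local}, the engineers have rate $h_E$ and the managers have rate at most $h_M$. If the engineers defer to themselves, every outcome pays at least $h_M$, so the managers have rate exactly $h_M$. The linear equations of the economists then give them the rate $(h_E+h_M)/2$.

\begin{table}[ht]
\centering
\begin{tabular}{llccc}
\toprule
Rules&Member&Against $\theta_T$&Against $\theta_C$&Total doubt\\
\midrule
Heterogeneous&Engineer&0.339&0.020&0.020\\
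&Economist&0.179&0.020&0.020\\
&Manager&0.020&0.020&0.020\\
All log-linear&Any&0.120&0.120&0.120\\
All harmonic&Any&0.339&0.339&0.339\\
\bottomrule
\end{tabular}
\caption{Asymptotic rates in the committee, rounded to three decimals.}\label{tab:committee}
\end{table}

In the simulations of \cite{source}, doubt falls faster in the heterogeneous committee than in the log-linear one. Table~\ref{tab:committee} shows that this ranking is eventually reversed for every member. The upper path bound of \cite{source} already limits the managers. The game shows that their limit spreads to everyone, including the economists, who would reject $\theta_C$ about seventeen times faster on their own.

\subsection{The complexity of learning rates}

In a \emph{mean-payoff game}, two players move a token on a finite graph with integer edge weights, and the payoff is the long-run average weight. Both players have optimal positional strategies \cite{ehrenfeucht}. Computing the values is polynomial-time equivalent to deciding whether a given value is non-negative \cite{zwick}. A quasi-polynomial algorithm was recently announced in \cite{openai}, and we know of no polynomial one.

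A \emph{simple stochastic game} has max, min and average vertices with two successors each, and two sinks that pay $0$ and $1$. It is \emph{stopping} if a sink is reached almost surely under all strategies. Its value vector is then the unique vector in $[0,1]^n$ that equals $0$ and $1$ at the sinks and, at every other vertex, equals the maximum, minimum or average of its values at the successors \cite{condon}.

Every non-negative vector $h$ arises from suitable binary signals, so we regard $\cG$, $\rho$ and $h$ as the rational input of the problem.

\begin{theorem}\label{thm:complexity}
Under the assumptions of Theorem~\ref{thm:game}:
\begin{enumerate}[label=(\roman*)]
\item Computing the rates of generic societies without log-linear agents is polynomial-time equivalent to solving mean-payoff games. It is already as hard to decide whether a given agent has a positive rate when $h\in\{0,1\}^n$.
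\item The value vector of every stopping simple stochastic game is the rate vector of a society with one agent per vertex, using only the harmonic, log-linear and DeGroot rules.
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix~\ref{app:complexity}.
\end{proof}

Consequently, any refinement of the path bounds that is always exact and can be evaluated in polynomial time would solve these games in polynomial time.

\section{Discussion and Future Work}\label{sec:discussion}

\paragraph{Rules of changing sign.} If the curvature of one rule takes both signs, Corollary~\ref{cor:general} gives bounds that need not coincide. We do not determine the rates for all such rules.

\paragraph{Irregular attention.} In Theorem~\ref{thm:game}, monotonicity of $\lambda_t$ serves only to make the total variation of $1/\lambda_s$ on $[0,t]$ of order $o(t)$. Schedules that oscillate more strongly, or that decay at different orders on different edges, are not covered.

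\paragraph{Group growth rates.} Theorems~\ref{thm:persistent} and~\ref{thm:ties} reduce the problem to finitely many scalar growth rates. These include Lyapunov exponents of random matrix products, for which we give no closed form. The generic formula \eqref{eq:value} does not involve them.

\paragraph{Finite horizons.} The game emerges on the scale $\log(1/\lambda_t)$, which grows slowly. As the committee shows, finite-horizon rankings can differ from asymptotic ones. It would be useful to bound the time at which they cross.

\section{Conclusion}\label{sec:conclusion}

Under the attention schedules considered here, every member of a heterogeneous CES society has a deterministic learning rate of her own. When attention vanishes and the curvatures are generic, that rate is the value of a game between the skeptical and the credulous agents, in which log-linear agents play the role of chance. In the other cases it is determined by the speeds of isolated groups. Who sets the pace for whom is therefore a global property of the network, and it can be as hard to decide as the winner of a mean-payoff game.

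\appendix

\section{Appendix: Proof of Theorem~\ref{thm:game} and Corollary~\ref{cor:local}}\label{app:one}

We first reduce the belief dynamics to \eqref{eq:recursion}. We then construct an aligned triple and show that its first component is the rate vector. Finally, we read off the optimal strategies from the triple.

\begin{lemma}[Comparison]\label{lem:comparison}
Let $f_t$ be topical maps and let $x_{t+1}=f_t(x_t)+y_{t+1}$. If $w_{t+1}\le f_t(w_t)+y_{t+1}+\epsilon_t\bone$ with $\epsilon_t\ge0$, then
\[
w_t\le x_t+\Bigl(\norm{w_0-x_0}+\sum_{s<t}\epsilon_s\Bigr)\bone.
\]
The same holds with the vector inequalities and the signs of the error terms reversed.
\end{lemma}

\begin{proof}
If $w_t\le x_t+K\bone$, then $f_t(w_t)\le f_t(x_t)+K\bone$. The claim follows by induction.
\end{proof}

\begin{lemma}[Reduction]\label{lem:reduction}
Assume Hypotheses~\ref{hyp:network} and~\ref{hyp:signals}. Let the rules $\psi_{i,t}$ be determined by the history up to time $t$ and satisfy $M^{-1}_{i,t}\le\psi_{i,t}\le M^1_{i,t}$. Then, almost surely,
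\begin{equation}\label{eq:reduction}
u_{i,t+1}=-\log\psi_{i,t}(e^{-u_t})+y_{i,t+1}+o(1).
\end{equation}
In particular, under Hypothesis~\ref{hyp:rules}, the solution of \eqref{eq:recursion} satisfies $\norm{u_t-x_t}=o(t)$.
\end{lemma}

\begin{proof}
Write $A_t=A(\lambda_t)$, and let $\E_t$ denote expectation given the history up to time $t$. By strong connectivity there is a positive probability vector $v$ with $v^\top Q=0$. Then $v^\top A_t=v^\top$ for all $t$.

The numbers $(A_t\mu_t(\theta))_i-\psi_{i,t}(\mu_t(\theta))$ are non-negative, and their sum over $\theta$ is $1-S_{it}$. Hence $S_{it}\le1$ and
\begin{equation}\label{eq:zeta}
\zeta_{it}(\tstar)\ge\psi_{i,t}(\mu_t(\tstar))\ge(A_t\mu_t(\tstar))_i-(1-S_{it}).
\end{equation}
Put $\nu_{it}=1/\mu_{it}(\tstar)$. The bounds on the rules give $1\le1/\psi_{i,t}(\mu_t(\tstar))\le(A_t\nu_t)_i$. Therefore
\[
\E_t[\nu_{i,t+1}]=\frac{S_{it}}{\psi_{i,t}(\mu_t(\tstar))}\le(A_t\nu_t)_i-(1-S_{it}).
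\]
So $v^\top\nu_t$ is a non-negative supermartingale, and $\sum_t\E[1-S_{it}]<\infty$. It follows that almost surely $S_{it}\to1$ and $\nu_t$ is bounded. Since $\zeta_{it}(\tstar)\ge1/\max_j\nu_{jt}$, we also get $\inf_t\zeta_{it}(\tstar)>0$ almost surely.

Next, let $D_{it}=\sum_\omega(\ell_i^{\tstar}(\omega)-m_{it}(\omega))^2/m_{it}(\omega)$. Bayes' rule gives $\E_t[\mu_{i,t+1}(\tstar)]=\zeta_{it}(\tstar)(1+D_{it})$. By \eqref{eq:zeta},
\[
\sum_iv_i\zeta_{it}(\tstar)D_{it}\le\E_t[v^\top\mu_{t+1}(\tstar)]-v^\top\mu_t(\tstar)+\sum_iv_i(1-S_{it}).
\]
The expectations of the right side have bounded partial sums. Thus $\sum_t\zeta_{it}(\tstar)D_{it}<\infty$ almost surely, and so $m_{it}\to\ell_i^{\tstar}$. By \eqref{eq:update}, the error in \eqref{eq:reduction} is
\[
\log S_{it}+\log\frac{m_{it}(\omega_{i,t+1})}{\ell_i^{\tstar}(\omega_{i,t+1})},
\]
which tends to zero. The last assertion follows from Lemma~\ref{lem:comparison}.
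\end{proof}

Extend $(y_t)$ to an i.i.d.\ sequence indexed by $\mathbb Z$, and fix $\bar y>0$ with $\norm{y_t}\le\bar y$. We call a process \emph{stationary} if it has the form $\xi_t=\Xi(y_t,y_{t-1},\dots)$ with $\Xi$ bounded and measurable. By the ergodic theorem, the time averages of such a process converge almost surely to its mean.

\begin{lemma}[Discounted solutions]\label{lem:discount}
Let $\delta\in(0,1]$, and let $f_N$, $N\ge2$, be topical maps of $\R^n$ with $\norm{f_N(0)}\le C_0$. There are stationary processes $X^N$ and a deterministic vector $z$ with $\norm{\delta z}\le C_0+\bar y$ such that, along a subsequence $N\to\infty$:
\begin{enumerate}[label=(\roman*)]
\item $\E\norm{X_0^N/N-z}\to0$;
\item $\E\norm{f_N(X_0^N)+y_1-\delta z-X_1^N}\to0$, and hence $\E[f_N(X_0^N)-X_0^N]\to\delta z-h$;
\item $\E\log\bigl(1+Ke^{-Ns(X_0^N/N)}\bigr)\to0$ for every $K>0$ and every affine function $s$ with $s(z)>0$.
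\end{enumerate}
\end{lemma}

\begin{proof}
Put $\alpha=\delta/N$. For $\norm y\le\bar y$, the map $x\mapsto(1-\alpha)f_N(x)+y$ is a $(1-\alpha)$-contraction that preserves the ball of radius $(C_0+\bar y)/\alpha$. Iterating from the remote past gives a stationary process with values in this ball such that
\[
X_{t+1}^N=(1-\alpha)f_N(X_t^N)+y_{t+1}.
\]
Changing $y_{-k}$ changes $X_0^N$ by at most $2\bar y(1-\alpha)^k$. The squares of these bounds sum to at most $4\bar y^2/\alpha$. The bounded differences inequality \cite{mcdiarmid}, applied to the finite iterates and passed to their uniform limit, gives
\begin{equation}\label{eq:concentration}
\mathbb P\bigl(\norm{X_0^N-\E X_0^N}>\epsilon N\bigr)\le2n\exp\Bigl(-\frac{\epsilon^2\delta N}{2\bar y^2}\Bigr).
\end{equation}
The vectors $X_0^N/N$ are uniformly bounded. Choose a subsequence along which $\E X_0^N/N$ converges, and call the limit $z$. Then (i) follows from \eqref{eq:concentration}.

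Statement (ii) follows from (i), stationarity and the identity
\[
f_N(X_0^N)+y_1-X_1^N=\frac{\delta}{N-\delta}\,(X_1^N-y_1).
\]
In (iii), the logarithm is at most $Ke^{-Ns(z)/2}$ on the event $s(X_0^N/N)\ge s(z)/2$. It is $O(N)$ on the complement, whose probability is exponentially small by \eqref{eq:concentration}.
\end{proof}

For $d\in\R^n$, let $\tilde d$ be the vector that agrees with $d$ at curved agents and with $h$ on $\cN_0$. We say that $T\subseteq\cE_\pm$ \emph{sustains} $d$ if, for every $\epsilon>0$, some stationary process $\xi$ satisfies
\begin{equation}\label{eq:sustain}
\E\norm{G^T(\xi_0)+y_1-\tilde d-\xi_1}\le\epsilon.
\end{equation}
By the triangle inequality, the set of vectors sustained by $T$ is closed.

\begin{proposition}[Construction]\label{prop:construction}
There is an aligned triple $(\gamma,b,c)$ such that $T(c)$ sustains $\gamma$.
\end{proposition}

\begin{proof}
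\emph{Step 1: a discounted problem.} Fix an integer $k\ge1$ and define the topical maps
\[
f_{N,i}(x)=
\begin{cases}
x_i-\dfrac1{\rho_i}\log\Bigl(1+\displaystyle\sum_{j:(i,j)\in\cE}q_{ij}e^{-Ns_{ij}(x/N)}\Bigr),&i\notin\cN_0,\\[2ex]
x_i+\dfrac1{kN}(Qx)_i,&i\in\cN_0.
\end{cases}
\]
Note that $Ns_{ij}(x/N)=N+\rho_i(x_j-x_i)$, and that $\norm{f_N(0)}$ is bounded uniformly in $k$ and $N$. Apply Lemma~\ref{lem:discount} with $\delta=1/k^2$. This gives processes $X^N$ and a vector $z=z^k$, with $z^k/k^2$ bounded uniformly in $k$. We claim that
\begin{equation}\label{eq:step1}
s_{ij}(z)\ge0\ \text{ on }\cE_\pm,\qquad
\frac{(Qz)_i}{k}=\frac{z_i}{k^2}-h_i\ \text{ on }\cN_0,\qquad
T(z)\text{ sustains }\frac z{k^2}.
\end{equation}

For $(i,j)\in\cE_\pm$, the definition of $f_N$ gives
\[
-\rho_i\bigl(f_{N,i}(x)-x_i\bigr)\ge\log q_{ij}-Ns_{ij}(x/N).
\]
Put $x=X_0^N$, take expectations and divide by $N$. The left side tends to zero by (ii), and the right side tends to $-s_{ij}(z)$ by (i). This proves the first claim.

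For $i\in\cN_0$, (i) shows that $f_{N,i}(X_0^N)-X_{i0}^N$ converges to $(Qz)_i/k$ in $L^1$. Comparing with (ii) proves the second claim.

For the third, let $\xi_t=X_t^N-Nz$. If $(i,j)\in T(z)$, then $Ns_{ij}(X_0^N/N)=\rho_i(\xi_{j0}-\xi_{i0})$. Thus, for curved $i$,
\[
\bigl|f_{N,i}(X_0^N)-Nz_i-G_i^{T(z)}(\xi_0)\bigr|
\le\frac1{|\rho_i|}\sum_{j:(i,j)\in\cE_\pm\setminus T(z)}\log\bigl(1+q_{ij}e^{-Ns_{ij}(X_0^N/N)}\bigr).
\]
The right side tends to zero in $L^1$ by (iii). For $i\in\cN_0$, the expression inside the absolute value converges in $L^1$ to $z_i/k^2-h_i$, as shown above. Substituting these two facts into (ii) gives \eqref{eq:sustain} with $d=z/k^2$, for large $N$ in the subsequence.

\emph{Step 2: separating the scales.} Choose a subsequence $k\to\infty$ along which $T(z^k)$ equals a fixed set $T$ and $z^k/k^2$ converges to a vector $\gamma$. By closedness, $T$ sustains $\gamma$. Let $c$ be any one of the vectors $z^k$ in this subsequence. Then $T(c)=T$ and $s_{ij}(c)\ge0$ on $\cE_\pm$.

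All these $z^k$ lie in the polyhedron defined by $s_{ij}\ge0$ on $\cE_\pm$ and $s_{ij}=0$ on $T$. By the Minkowski--Weyl theorem, this polyhedron is the sum of a bounded set and its recession cone
\[
\cC=\{d\in\R^n:\ \rho_i(d_j-d_i)\ge0\text{ on }\cE_\pm,\ \ d_j=d_i\text{ on }T\}.
\]
Hence $z^k=d^k+O(1)$ with $d^k\in\cC$, and $\gamma=\lim_kd^k/k^2$ belongs to $\cC$. By \eqref{eq:step1},
\begin{equation}\label{eq:bias}
\bigl(Q(d^k/k)\bigr)_i\longrightarrow\gamma_i-h_i\qquad\text{for }i\in\cN_0.
\end{equation}
Dividing once more by $k$ gives $(Q\gamma)_i=0$ on $\cN_0$.

Finally, the image of $\cC$ under the linear map $d\mapsto((Qd)_i)_{i\in\cN_0}$ is a polyhedral cone, hence closed. By \eqref{eq:bias} it contains $(\gamma_i-h_i)_{i\in\cN_0}$. Take $b\in\cC$ with this image. Then (A1) and (A2) hold.
\end{proof}

The construction does not involve $(\lambda_t)$ or the priors. We fix this triple from now on and write $T=T(c)$.

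\begin{proposition}[Verification]\label{prop:verification}
If $\lambda_\infty=0$, the solution of \eqref{eq:recursion} satisfies $x_t/t\to\gamma$ almost surely. Moreover, for each $\epsilon>0$ and every sufficiently small constant attention level $\lambda_t\equiv\lambda$, one has $\limsup_t\norm{x_t/t-\gamma}\le2\epsilon$ almost surely.
\end{proposition}

\begin{proof}
Fix $\epsilon>0$ and a stationary process $\xi$ satisfying \eqref{eq:sustain} with $d=\gamma$. Let $K$ be a deterministic bound on $\norm{\xi_t}$. Consider any point
\[
w=t\gamma+\frac b\lambda+c\log\frac1\lambda+\eta,\qquad t\ge0,\quad\norm\eta\le K.
\]
For $(i,j)\in\cE_\pm$ we have
\[
\lambda e^{-\rho_i(w_j-w_i)}
=\lambda^{s_{ij}(c)}\;e^{-t\rho_i(\gamma_j-\gamma_i)-\rho_i(b_j-b_i)/\lambda}\;e^{-\rho_i(\eta_j-\eta_i)}.
\]
By (A1), this equals $e^{-\rho_i(\eta_j-\eta_i)}$ on $T$. Off $T$ it is at most $e^{2K}\lambda^{s_{ij}(c)}$, where $s_{ij}(c)>0$. For $i\in\cN_0$, (A2) gives
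\[
F_i^\lambda(w)-w_i=\gamma_i-h_i+\lambda\log(1/\lambda)\,(Qc)_i+\lambda(Q\eta)_i.
\]
Comparing \eqref{eq:F} with \eqref{eq:G}, we conclude that
\begin{equation}\label{eq:local}
\norm{F^\lambda(w)-w-(G^T(\eta)-\eta)-(\gamma-\tilde\gamma)}\le\Delta(\lambda),
\end{equation}
where $\Delta(\lambda)$ does not depend on $t$ or $\eta$ and tends to zero with $\lambda$.

Now take $w_t=t\gamma+b/\lambda_t+c\log(1/\lambda_t)+\xi_t$. Since $t\lambda_t\to\infty$, we have $w_t/t\to\gamma$. The sequence $1/\lambda_t\ge1$ is non-decreasing, and its increments dominate those of its logarithm. So \eqref{eq:local} gives
\begin{align*}
\norm{F^{\lambda_t}(w_t)+y_{t+1}-w_{t+1}}
&\le\norm{G^T(\xi_t)+y_{t+1}-\tilde\gamma-\xi_{t+1}}+\Delta(\lambda_t)\\
&\quad+(\norm b+\norm c)\Bigl(\frac1{\lambda_{t+1}}-\frac1{\lambda_t}\Bigr).
\end{align*}
The time average of the first term converges almost surely to a number at most $\epsilon$. The last term telescopes, and its partial sums are $o(t)$. By Lemma~\ref{lem:comparison},
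\[
\limsup_{t\to\infty}\norm{x_t/t-\gamma}\le\epsilon+\limsup_{t\to\infty}\Delta(\lambda_t)\qquad\text{almost surely}.
\]
This proves the second assertion. The first follows by letting $\epsilon\to0$ along a sequence.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:game} and Corollary~\ref{cor:local}]
By Lemma~\ref{lem:reduction} and Proposition~\ref{prop:verification}, the rates exist and equal $\gamma$. It remains to relate $\gamma$ to the game.

Let $i$ be curved. By \eqref{eq:sustain} and stationarity, $\E[G_i^T(\xi_0)-\xi_{i0}]$ is within $\epsilon$ of $\gamma_i-h_i$. The quantity $-\rho_i(G_i^T(x)-x_i)$ is non-negative, and it vanishes if no edge of $T$ starts at $i$. Since $\epsilon$ is arbitrary,
\begin{equation}\label{eq:stop}
\rho_i(h_i-\gamma_i)\ge0,\quad\text{with equality if no edge of $T$ starts at $i$.}
\end{equation}

Define $\sigma^\star$ and $\tau^\star$ as follows. A curved agent defers along an edge of $T$ if she has one, and to herself otherwise. Fix any $\tau$, and let $P$ be the transition matrix of the token under $(\sigma^\star,\tau)$. By (A1) and (A2),
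\[
P\gamma\ge\gamma,\qquad
(Pb)_i\ge b_i\ \text{ for }i\notin\cN_0,\qquad
(Pb)_i-b_i=\frac{\gamma_i-h_i}{q_i}\ \text{ for }i\in\cN_0.
\]
Let $R$ be a recurrent class. Since $P\gamma\ge\gamma$, the maximum principle shows that $\gamma$ takes a constant value $\gamma_R$ on $R$. We check that $R$ pays at least $\gamma_R$ under $g^+$.

\begin{enumerate}[label=(\alph*)]
\item Let $R=\{j\}$. If $j$ is credulous, then $h_j\ge\gamma_j$ by \eqref{eq:stop}. If $j$ is skeptical, no edge of $T$ starts at her, and $h_j=\gamma_j$.

\item Let $R$ meet $\cN_0$, and let $p$ be its stationary distribution. Then
\[
0=\sum_{i\in R}p_i\bigl((Pb)_i-b_i\bigr)\ge\sum_{i\in R\cap\cN_0}\frac{p_i}{q_i}\,(\gamma_R-h_i),
\]
which is the required inequality.

\item Let $R$ be a cycle of curved agents. On each of its edges, $1/\rho_i+c_j-c_i=s_{ij}(c)/\rho_i$. This is zero if $i$ is skeptical and non-negative if $i$ is credulous. Summing along the cycle gives $\bal(R)\ge0$, so $R$ pays $\hmax$. A cycle with non-negative balance contains a credulous agent $j$, and then $\gamma_R\le h_j\le\hmax$ by \eqref{eq:stop}.
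\end{enumerate}

We have $\gamma_i\le(P^m\gamma)_i$ for all $m$. As $m\to\infty$, the right side converges to the expectation of $\gamma_R$ over the class in which the token ends. Hence $\gamma_i\le g_i^+(\sigma^\star,\tau)$.

Under $(\sigma,\tau^\star)$, the same argument applies with the two curved types exchanged and the inequalities reversed. In particular, every recurrent cycle of curved agents then has non-positive balance, and $\gamma_i\ge g_i^-(\sigma,\tau^\star)$. This proves \eqref{eq:saddle}. In a generic society it gives $\min_\tau\max_\sigma g_i\le\gamma_i\le\max_\sigma\min_\tau g_i$. A max--min never exceeds the corresponding min--max, so \eqref{eq:value} follows.

For the corollary, all payoffs lie in $[\hmin,\hmax]$, and by \eqref{eq:saddle} so do the rates. The equation for log-linear agents is part of (A2). For a skeptical agent, (A1) and \eqref{eq:stop} show that $\gamma_i$ is at least $h_i$ and at least the rate of each neighbor. It equals the rate of a neighbor if an edge of $T$ starts at $i$, and it equals $h_i$ otherwise. The credulous case is symmetric.
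\end{proof}

\section{Appendix: Remaining Proofs}\label{app:two}

\subsection{Proof of Corollary~\ref{cor:general}}\label{app:general}

By \eqref{eq:sandwich}, the term $-\log\psi_{i,t}(e^{-u_t})$ in \eqref{eq:reduction} lies between the values of $F_i^{\lambda_t}(u_t)$ for the profiles $\bar\rho$ and $\underline\rho$. Lemma~\ref{lem:comparison} and Proposition~\ref{prop:verification} give the two bounds. Under the stated sign condition the two profiles define the same game, so the bounds coincide.

It remains to derive \eqref{eq:sandwich} from the curvature bounds. Let $\psi$ be a rule as in the statement, viewed as a function of the arguments on which it depends, and let $a$ be its gradient at $\bone$. Euler's identity gives $\psi(\bone)=1$ and $\sum_je_j=1$. Hence the rows of the symmetric matrix $H$ sum to zero. Also $x_jx_k\partial_{jk}\psi/\psi=H_{jk}+e_je_k-e_j\bone_{\{j=k\}}$. For every vector $d$ it follows that
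\begin{align*}
\sum_{j,k}H_{jk}d_jd_k&=\frac12\sum_{j\ne k}\kappa_{jk}\,e_je_k(d_j-d_k)^2,\\
\sum_{j,k}\frac{x_jx_k\partial_{jk}\psi}{\psi}\,d_jd_k&=\frac12\sum_{j\ne k}(\kappa_{jk}-1)\,e_je_k(d_j-d_k)^2.
\end{align*}
By the second identity, a rule is concave if its curvatures are at most $1$, and convex if they are at least $1$. It then lies below or above its tangent plane $\sum_ja_jx_j$, respectively.

For $r\ne0$, apply this to $x\mapsto\psi(x^{1/r})^r$, which has the same gradient at $\bone$ and curvatures $\kappa_{jk}/r$. For either sign of $r$, we obtain $\psi\le M^r_{i,t}$ if all $\kappa_{jk}\le r$, and $\psi\ge M^r_{i,t}$ if all $\kappa_{jk}\ge r$. For $r=0$, the first identity shows that $d\mapsto\log\psi(e^d)$ is concave or convex, respectively. Comparison with its tangent plane at $0$ gives the same conclusions.\qed

\subsection{Proof of Theorem~\ref{thm:persistent} and Corollary~\ref{cor:isotonic}}\label{app:persistent}

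\emph{Existence.} Write $F=F^\lambda$ and $a_{ij}=a_{ij}(\lambda)$. Apply Lemma~\ref{lem:discount} with $f_N=F$ and $\delta=1$, and call the resulting vector $\gamma$. By (ii), $\E[F(X_0^N)-X_0^N]$ is bounded. For $(i,j)\in\cE_\pm$ we have
\[
-\rho_i(F_i(x)-x_i)\ge\log a_{ij}-\rho_i(x_j-x_i),
\]
and for $i\in\cN_0$ we have $F_i(x)-x_i=\lambda(Qx)_i$. Put $x=X_0^N$, take expectations, divide by $N$ and use (i). This gives \eqref{eq:order}.

By \eqref{eq:order}, replacing $x$ by $x+t\gamma$ with $t\ge0$ affects only those exponential terms of \eqref{eq:F} for which $\gamma_j\ne\gamma_i$, and it decreases them. Hence, for all $t\ge0$,
\[
\norm{F(x+t\gamma)-F(x)-t\gamma}\le r(x):=\sum_{\substack{(i,j)\in\cE_\pm\\ \gamma_j\ne\gamma_i}}\frac1{|\rho_i|}\log\Bigl(1+\frac{a_{ij}}{a_{ii}}e^{-\rho_i(x_j-x_i)}\Bigr).
\]
By (iii), $\E\,r(X_0^N)\to0$.

Fix $N$ and let $w_t=X_t^N+t\gamma$. Then $F^{\lambda_t}(w_t)-F(w_t)\to0$. For curved agents this holds because the ratio of each positive weight to its limit tends to one. For $i\in\cN_0$ the difference is $(\lambda_t-\lambda)(QX_t^N)_i$, and $X^N$ is bounded. Lemma~\ref{lem:comparison} and the ergodic theorem now give, almost surely,
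\[
\limsup_{t\to\infty}\norm{x_t/t-\gamma}\le\E\norm{F(X_0^N)+y_1-\gamma-X_1^N}+\E\,r(X_0^N).
\]
The right side tends to zero along the subsequence. With Lemma~\ref{lem:reduction}, this shows that the rates equal $\gamma$. They depend on $(\lambda_t)$ only through $\lambda$, so we may now take $\lambda_t\equiv\lambda$. Their convergence as $\lambda\to0$ follows from Proposition~\ref{prop:verification}.

\emph{Stability.} Let $B$ be a group such that no edge of $T$ leaves $B$ from a skeptical agent. Each outside neighbor of a skeptical $i\in B$ then has a strictly smaller rate than $i$, so $F_i(x_t)-F_i^{\lambda,B}(x_t|_B)\to0$. For a credulous $i\in B$, deleting terms increases $F_i$. For a log-linear $i\in B$, nothing is deleted. Therefore
\[
x_{t+1}|_B\le F^{\lambda,B}(x_t|_B)+y_{t+1}|_B+o(1),
\]
and Lemma~\ref{lem:comparison} gives $\max_B\gamma\le\chi(B)$. This is (S1).

Under the premise of (S2), the deleted terms are asymptotically negligible for the credulous members, while deletion decreases $F_i$ for the skeptical members. The reverse comparison gives $\max_B\gamma\ge\chi(B)$.

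\emph{Uniqueness.} Let $\gamma$ and $\gamma'$ be two solutions, and let $B$ be the set on which $\gamma-\gamma'$ is maximal. Since $Q(\gamma-\gamma')$ vanishes on $\cN_0$, the set $B$ contains all the neighbors of its log-linear members. So $B$ is a group.

Suppose a skeptical $i\in B$ listens to $j$ and $\gamma_j=\gamma_i$. Since $\gamma'_j\le\gamma'_i$, we get $j\in B$. Suppose a credulous $i\in B$ listens to $j$ and $\gamma'_j=\gamma'_i$. Since $\gamma_j\ge\gamma_i$, again $j\in B$. Thus (S1) applies to $\gamma$ and (S2) applies to $\gamma'$, which gives
\[
\max_B\gamma\le\chi(B)\le\max_B\gamma'.
\]
Hence the constant value of $\gamma-\gamma'$ on $B$ is non-positive, and $\gamma\le\gamma'$ everywhere. By symmetry, $\gamma=\gamma'$.

\emph{The max--min formula.} Suppose $\cN_0=\emptyset$ and fix $i$. By \eqref{eq:order}, $U^\star=\{j:\gamma_j\ge\gamma_i\}$ is an upper set and $L^\star=\{j:\gamma_j\le\gamma_i\}$ is a lower set.

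Let $L\ni i$ be a lower set. The neighbors of a skeptical member of $U^\star\cap L$ lie in $L$, and those who share her rate also lie in $U^\star$. By (S1), $\chi(U^\star\cap L)\ge\gamma_i$. In the same way, (S2) gives $\chi(U\cap L^\star)\le\gamma_i$ for every upper set $U\ni i$. So the min--max is at most $\gamma_i$ and the max--min is at least $\gamma_i$, and both equal $\gamma_i$.\qed

\subsection{Proof of Theorem~\ref{thm:ties}}\label{app:ties}

\emph{Existence.} Take the triple of Proposition~\ref{prop:construction}, whose first component is the rate vector, and let $T=T(c)$. Fix $\epsilon>0$, choose $\xi$ as in \eqref{eq:sustain}, and put $w_t=\xi_t+t\gamma$. Since $\gamma$ is constant along the edges of $T$, we have $G^T(w_t)=G^T(\xi_t)+t\gamma$. At the curved agents, therefore, $w_{t+1}$ equals $G^T(w_t)+y_{t+1}$ up to an error whose long-run average norm is at most $\epsilon$.

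Let $B$ be a non-empty set of curved agents. If no edge of $T$ leaves $B$ from a skeptical agent, then $G^T(x)|_B\le G^{T,B}(x|_B)$ for all $x$. Lemma~\ref{lem:comparison} gives $\max_B\gamma\le\chi_T(B)+\epsilon$. If no edge of $T$ leaves $B$ from a credulous agent, the inequality between the maps is reversed, and $\max_B\gamma\ge\chi_T(B)-\epsilon$. Letting $\epsilon\to0$ proves stability.

\emph{Uniqueness.} Let $(\gamma,b,c)$ and $(\gamma',b',c')$ both satisfy the conditions, and suppose that $\max_i(\gamma_i-\gamma_i')>0$. Let $B$ be the set of agents at which
\[
(\gamma_i-\gamma_i',\ b_i-b_i',\ c_i-c_i')
\]
is lexicographically maximal.

Suppose $i\in B$ is log-linear. By (A2), all her neighbors maximize $\gamma-\gamma'$. The choice of $B$ then gives $(Q(b-b'))_i\le0$. But (A2) also gives $(Q(b-b'))_i=\gamma_i-\gamma_i'>0$. This contradiction shows that $B$ consists of curved agents.

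Let $i\in B$ be skeptical and let $(i,j)\in T(c)$. By (A1),
\[
\gamma_j-\gamma_i=0\ge\gamma'_j-\gamma'_i,\qquad
b_j-b_i=0\ge b'_j-b'_i,\qquad
c_j-c_i=-\frac1{\rho_i}\ge c'_j-c'_i,
\]
so $j\in B$. Let $i\in B$ be credulous and let $(i,j)\in T(c')$. Then
\[
\gamma_j-\gamma_i\ge0=\gamma'_j-\gamma'_i,\qquad
b_j-b_i\ge0=b'_j-b'_i,\qquad
c_j-c_i\ge-\frac1{\rho_i}=c'_j-c'_i,
\]
so again $j\in B$.

Since $c-c'$ is constant on $B$, the sets $T(c)$ and $T(c')$ contain the same edges inside $B$. Applying (S1) to $\gamma$ and (S2) to $\gamma'$ gives
\[
\max_B\gamma\le\chi_{T(c)}(B)=\chi_{T(c')}(B)\le\max_B\gamma'.
\]
This contradicts $\gamma>\gamma'$ on $B$. Hence $\gamma\le\gamma'$, and equality follows by symmetry.\qed

\subsection{Proof of Theorem~\ref{thm:complexity}}\label{app:complexity}

\emph{(i) From societies to games.} Let $D$ be a common denominator of the numbers $1/\rho_i$, and put $K=nD(\hmax+1)$. Give the skeptical agents to the maximizer and the credulous agents to the minimizer. Give each edge $(i,j)$ the weight $K/\rho_i$, and add a loop of weight $h_i$ at each $i$. A cycle with positive balance then has mean weight above $\hmax$, and a cycle with negative balance has negative mean weight.

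The proof of Theorem~\ref{thm:game} showed that under $(\sigma^\star,\tau)$ the token never ends on a cycle with negative balance. So the mean payoff from $i$ is at least $g_i(\sigma^\star,\tau)\ge\gamma_i$. Likewise, under $(\sigma,\tau^\star)$ it is at most $\gamma_i$. By positional determinacy, the values of this mean-payoff game are the rates. Clearing denominators makes the weights integral.

\emph{From games to societies.} Consider a mean-payoff game with $m$ vertices and a starting vertex $i_0$. Replace each weight $W$ by $(m+1)W+1$. Simple cycles that had non-negative weight now have positive weight, and all the others have negative weight. It thus suffices to decide whether the new value at $i_0$ is positive. Denote the new weights by $W_e$.

Make each vertex of the maximizer an agent with $\rho=-1$, and each vertex of the minimizer an agent with $\rho=1$. Replace each edge $e=(i,j)$ by a path $i\to e^-\to e^+\to j$ through two new agents, with
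\[
\frac1{\rho_{e^-}}=-(|W_e|+2),\qquad\frac1{\rho_{e^+}}=W_e+|W_e|+2-\frac1{\rho_i}\ge1.
\]
The reciprocal curvatures of $i$, $e^-$ and $e^+$ sum to $W_e$. Among the agents defined so far, give $h=0$ to the skeptical ones and $h=1$ to the credulous ones.

Add a credulous agent $o_0$ with $h=0$ and $1/\rho=4/3$, and a skeptical agent $o_1$ with $h=1$ and $1/\rho=-3/2$. Both listen to everyone else. Every other skeptical agent also listens to $o_0$, and every other credulous agent also listens to $o_1$. The resulting graph is strongly connected. A simple cycle through $o_0$ or $o_1$ has a non-integer balance. The balance of any other simple cycle is the weight of a simple cycle of the game. So the society is generic.

Suppose the value at $i_0$ is positive. Extend an optimal positional strategy of the maximizer by letting each $e^-$ defer to $e^+$ and $o_1$ defer to herself. Whatever $\tau$ is, the token started at $i_0$ avoids $o_0$. It ends at a credulous agent with $h=1$, at $o_1$, or on a cycle with positive balance. Each outcome pays $1$, so $\gamma_{i_0}=1$. If the value is negative, the symmetric strategy of the minimizer gives $\gamma_{i_0}=0$. Both reductions take polynomial time.

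\emph{(ii)} In a stopping game, only average vertices can have loops. Deleting these loops does not change the solutions of the value equations. Make the max vertices harmonic with $h=0$, the min vertices DeGroot with $h=1$, and the average vertices log-linear with $h=0$. Each of them listens to her successors. Make the sink $1$ harmonic with $h=1$ and the sink $0$ DeGroot with $h=0$, and let both listen to everyone else. Put $q_{ij}=1/n$ on all edges.

Every vertex has a path to a sink, so the graph is strongly connected. By Corollary~\ref{cor:local}, the rates lie in $[0,1]$, equal $0$ and $1$ at the respective sinks, and satisfy the max, min and average equations at the other vertices. These equations have a unique solution \cite{condon}, so the rates are the values of the game.\qed

\end{document}
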